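# Tight Bounds for Termwise Concave Relaxations of Centered Tree Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree with $n$ vertices, $p$ of them centers and the others units, is to be divided into single-center subtrees so as to maximize a sum of nonnegative unit-center benefits. Apollonio, Lari, Puerto, Ricca, and Simeone gave an exact linear program with $O(np)$ variables, and a concave program with $O(n)$ variables which they also stated to be exact. We show that the worst-case gap of the latter is $p/2$. We then study all convex-constrained relaxations with one concave term per unit-center pair and an encoding of the partitions that does not depend on the benefits. With $d\ge2$ variables and any number of constraints, the best gap attainable on all trees with at most $n$ vertices is $\Theta(n\log^2 d/d)$ for $d\le n\log n$, and $\Theta\big(1+\log n/\log(2d/(n\log n))\big)$ for larger $d$. For $d=n^{1+\beta}$, with $0<\beta<1$ fixed and $1/\beta$ not an integer, it tends to exactly $\lceil 1/\beta\rceil$. The last result also holds for relaxations with one concave term per unit.

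**Keywords:** tree partitioning; concave relaxation; integrality gap; Helly's theorem; approximate rank

## 1. INTRODUCTION

Let $T$ be a tree with $n\ge3$ vertices. Its $p$ leaves form the set $S$ of *centers*, and the other vertices form the set $U$ of *units*. Other placements of the centers reduce to this one (Lemma 1 of Ref. [3]). A *centered partition* $\pi$ divides the vertices into connected sets having one center each. We put $y^\pi_{is}=1$ if unit $i$ is *served* by center $s$, that is, lies in its set, and $y^\pi_{is}=0$ otherwise. Throughout, we use the maximization form of the problem, with benefits $c_{is}\ge0$:
$$\mathrm{OPT}(c)=\max_\pi\sum_{i\in U}\sum_{s\in S}c_{is}y^\pi_{is}.$$

Apollonio et al. [3] compute this optimum in $O(np)$ time and describe the convex hull of the vectors $y^\pi$. They also propose to exchange size for nonlinearity, by maximizing a piecewise-linear concave function of only $2n-p-2$ variables. They recommend this program as a source of bounds for capacitated variants. To find the limits of such an exchange, we keep the form of their program and leave all its ingredients free.

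A *termwise relaxation* with $d$ variables consists of a convex set $X\subseteq\mathbb R^d$, a point $x^\pi\in X$ for every centered partition, and concave functions $g_{is}:X\to\mathbb R$ with
$$g_{is}(x^\pi)\ge y^\pi_{is}\qquad\text{for all } i,s,\pi. \tag{1}$$
These data depend on $T$ but not on $c$. The *gap* is the least $\alpha$ such that
$$\sup_{x\in X}\sum_{i\in U}\sum_{s\in S}c_{is}g_{is}(x)\le\alpha\,\mathrm{OPT}(c)\qquad\text{for all }c\ge0. \tag{2}$$

The encoding $\pi\mapsto x^\pi$ is arbitrary, and neither $X$ nor the $g_{is}$ need be polyhedral or efficiently computable. Some requirement that the objective split into terms is necessary, since otherwise the constant $\mathrm{OPT}(c)$ would be an exact relaxation with no variables.

*Size-Gap Problem:* Determine $\Gamma(n,d)$, the infimum of the numbers $\alpha$ such that every tree with at most $n$ vertices has a termwise relaxation with at most $d$ variables and gap at most $\alpha$.

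Theorem 4 of Ref. [3] would imply $\Gamma(n,2n)=1$. We show that this theorem fails on a tree with five vertices. The worst-case gap of the concave program is $p/2$, only half the gap of the trivial choice $g_{is}\equiv1$. An exact termwise relaxation needs $(n-p)(p-1)$ variables on every tree.

Our main result solves the Size-Gap Problem up to absolute constant factors. With logarithms to base 2,
$$\Gamma(n,d)=\begin{cases}\Theta\left(\dfrac{n\log^2d}{d}\right)&\text{if }2\le d\le n\log n,\\[3mm]\Theta\left(1+\dfrac{\log n}{\log\big(2d/(n\log n)\big)}\right)&\text{if }d\ge n\log n.\end{cases}\tag{3}$$
In particular, the best possible gap with $2n$ variables is $\Theta(\log^2n)$.

For bounded gaps we also find the constant. For each fixed integer $k\ge1$ and $\varepsilon>0$, gap $k+\varepsilon$ is attained with $n^{1+1/k}(\log n)^{O(1)}$ variables, whereas even gap $k+1-\varepsilon$ requires $\Omega(n^{1+1/k})$ variables on some trees. Thus, as the exponent of $d$ decreases, the gap rises in integer steps. This second lower bound holds even if the terms of each unit may be merged into a single concave function.

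Several lines of work are related. Lari et al. [11] study further objective functions for centered partitions. Termwise relaxations of polynomials in given binary variables are compared with the convex hull by Crama [7], Luedtke et al. [12], and Boland et al. [4]. There the variables are prescribed, while here they may be chosen freely. Extension complexity [15] counts inequalities, which cost nothing in our model.

The closest question we know arises in statistical learning. Ramaswamy and Agarwal [14] bound the dimension of consistent convex surrogate losses, and Nueve et al. [13] use Helly's theorem to study what fails in lower dimension. Our bound for exact relaxations is in that spirit. We know of no earlier determination of a trade-off such as (3).

Section 2 examines the two models of Ref. [3], and Section 3 constructs relaxations with few variables. Section 4 completes the proof of (3). Section 5 treats merged terms and the integer steps.

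## 2. THE ASSIGNMENT AND BRANCHING MODELS

### 2.1. The Assignment Model

Let $P_{is}$ be the set of units on the path from $i$ to $s$, including $i$. We call $y\in\mathbb R_+^{U\times S}$ *ordered* if $y_{is}\le y_{js}$ whenever $j\in P_{is}$. Its *load* is $\max_i\sum_s y_{is}$. The following lemma is essentially Theorem 1 of Ref. [3]. We include a short proof, based on the chordal structure observed there.

**Lemma 1.** *Every ordered vector of load at most 1 is dominated coordinatewise by a convex combination of the vectors $y^\pi$. Consequently, an ordered vector $y$ of load at most $\alpha$ satisfies $c\cdot y\le\alpha\,\mathrm{OPT}(c)$ for all $c\ge0$.*

**Proof.** The ordered vectors of load at most 1 form a rational polytope, so we may assume that $Ly$ is integral for a positive integer $L$. For each $s$ and each integer $\ell\ge1$, take the set $\{i:Ly_{is}\ge\ell\}$ if it is nonempty. It is a subtree containing the neighbor of $s$. Every unit lies in at most $L$ of these subtrees.

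Root $T$ and list the subtrees by increasing depth of their top vertex. If a subtree meets a later one, it contains the top vertex of the later one. Greedy coloring therefore divides the list into $L$ families of disjoint subtrees. Each family extends to a centered partition: join each subtree to its center, and attach the remaining units one at a time to adjacent parts. The average of these $L$ partitions dominates $y$. ∎

**Theorem 1.** *For every tree, the least number of variables of a termwise relaxation with gap 1 is $(n-p)(p-1)$.*

**Proof.** By Lemma 1, $P=\operatorname{conv}\{y^\pi\}$ consists of the ordered vectors with $\sum_sy_{is}=1$ for all $i$. None of the defining inequalities is tight on all of $P$. Indeed, $y_{is}>0$ when $s$ serves every unit. If $j\in P_{is}$ is adjacent to $i$, delete the edge $ij$, let $s$ serve the units on the side of $j$, and let a center on the side of $i$ serve the others. This gives $y_{is}<y_{js}$. Hence $\dim P=(n-p)(p-1)$, and $P$ itself gives an exact relaxation of this size.

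Conversely, consider a relaxation with gap 1 and a convex combination $x=\sum\mu_\pi x^\pi$. Concavity gives $g_{is}(x)\ge\sum\mu_\pi y^\pi_{is}$. The right-hand sides sum to $n-p$, so (2) with $c\equiv1$ forces equality for all $i,s$. Thus $\sum\mu_\pi x^\pi$ determines $\sum\mu_\pi y^\pi$. Every affine dependence among the $x^\pi$ therefore holds among the $y^\pi$, and $d\ge\dim P$. ∎

### 2.2. The Branching Model

Program (15) of Ref. [3] has a variable $x_{ij}\ge0$ for each orientation $(i,j)$ of each edge. It reads
$$\begin{aligned}\max\quad&\sum_{i\in U}\sum_{s\in S}c_{is}\min_{(h,k)\in A_{is}}x_{hk}\\ &x_{ij}+x_{ji}\le1&&\text{for every edge }ij,\\ &\textstyle\sum_jx_{ij}=1&&\text{for every unit }i,\\ &x_{sj}=0&&\text{for every arc leaving a center }s,\end{aligned}\tag{4}$$
where $A_{is}$ is the directed path from $i$ to $s$. A partition is encoded by directing each unit toward its center, so (4) is a termwise relaxation.

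**Theorem 2.** *The gap of (4) is at most $p/2$ on every tree. It equals $p/2$ on every rooted tree in which each unit has two children.*

**Proof.** Let $g_{is}(x)$ be the minimum in (4). The vector $g(x)$ is ordered. The paths from $i$ to distinct centers $s,t$ leave some unit by different arcs, so $g_{is}(x)+g_{it}(x)\le1$. Summing over the pairs $s,t$ shows that the load is at most $p/2$, and Lemma 1 applies.

For the second claim, put $x=1/2$ on the arcs directed away from the root $r$, and $x=0$ on the others. Then $g_{rs}(x)=1/2$ for all $s$. If $c_{rs}=1$ for all $s$ and all other benefits vanish, the objective equals $p/2$ while $\mathrm{OPT}(c)=1$. ∎

**Remark 1.** Take adjacent units $r,j$, with one center attached to $r$ and two attached to $j$, and let $c\equiv1$. The point above has value $5/2$, but every partition has value 2. The polytope $K$ in Theorem 4 of Ref. [3], which is the linearization of (4), is therefore not integral. The proof given there maps $P$ into $K$, but the map is not onto. The integrality of $P$ and the $O(np)$ algorithm of Ref. [3] do not depend on that theorem.

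## 3. RELAXATIONS WITH FEW VARIABLES

We first reduce the construction of a relaxation to that of affine overestimates.

**Lemma 2.** *Suppose that $x^\pi\in\mathbb R^d_+$, and that $f_{is}$ are affine functions, nonnegative on $\mathbb R^d_+$, such that*
$$f_{is}(x^\pi)\ge y^\pi_{is},\qquad\sum_{t\in S}f_{it}(x^\pi)\le\alpha\qquad\text{for all }i,s,\pi.$$
*Then there is a termwise relaxation with $d$ variables and gap at most $\alpha$.*

**Proof.** Put
$$X=\Big\{x\ge0:\sum_sf_{is}(x)\le\alpha\ \text{ for all }i\Big\},\qquad g_{is}=\min_{j\in P_{is}}f_{js}.$$
Condition (1) holds because $y^\pi$ is ordered. For $x\in X$, the vector $g(x)$ is ordered and has load at most $\alpha$. Apply Lemma 1. ∎

Like (4), these relaxations have a piecewise-linear objective and $O(n)$ constraints besides nonnegativity.

A *boundary vertex* of a subtree is one of its vertices that is incident with an edge outside it. A *cluster* is a subtree with at least one edge and at most two boundary vertices. Boundary vertices are always units. The next lemma is a standard device from dynamic data structures [2, 8].

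**Lemma 3.** *For every real $t\ge1$, the $m$ edges of a cluster can be partitioned into $O(1+m/t)$ clusters with at most $t$ edges each.*

**Proof.** For $t<4$, use single edges. Otherwise root the cluster. As long as possible, mark a lowest vertex having at least $t/4$ remaining descendants, itself included, and remove those descendants. Then restore the cluster and also mark its root, its boundary vertices, and all lowest common ancestors of marked vertices. There are $O(1+m/t)$ marks.

A component of unmarked vertices has fewer than $t/4$ vertices. It has one marked neighbor above it and at most one below. Together with its incident edges, it forms a cluster with at most $t/4+1\le t/2$ edges. Each edge joining two marks is a cluster by itself.

A cluster with two marks is determined by its lower mark. The clusters whose only mark is $v$ can be merged greedily into clusters with at most $t$ edges, all but one of which have at least $t/2$ edges. The count follows. ∎

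We also need the known fact that threshold matrices have small approximate rank (see Ref. [1]). We derive the one-sided form we need by the usual fingerprinting with primes [10]. Square brackets around a condition denote its indicator.

**Lemma 4.** *For $0<\eta\le1$ there are nonnegative vectors $\varphi(0),\dots,\varphi(n)$ and $\psi(1),\dots,\psi(n)$ of dimension $(\eta^{-1}\log n)^{O(1)}$ such that $\varphi(0)=0$ and*
$$[\ell\ge a]\le\varphi(\ell)\cdot\psi(a)\le[\ell\ge a]+\eta.$$

**Proof.** Let $L=\lceil\log(n+1)\rceil$. Considering the highest bit in which $\ell$ and $a-1$ differ, we obtain
$$[\ell\ge a]=\sum_t\Big[\lfloor\ell/2^t\rfloor=\lfloor(a-1)/2^t\rfloor+1\Big],$$
where the sum is over those $0\le t<L$ for which $\lfloor(a-1)/2^t\rfloor$ is even.

Replace each equality test by the fraction of the first $R=\lceil L^2/\eta\rceil$ primes modulo which its two sides agree. A true equality still contributes 1, and a false one contributes at most $L/R$. The new sum is an inner product of nonnegative vectors indexed by triples (bit, prime, residue). Finally, replacing $\varphi(0)$ by 0 preserves both inequalities. ∎

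**Theorem 3.** *Let $k$ be an integer with $1\le k\le\log n$, and let $0<\varepsilon\le1$. Every tree with at most $n$ vertices and $p$ centers has termwise relaxations with*

*(a) $O(k2^k)$ variables and gap $O(kn/2^k)$;*

*(b) $O(kpn^{1/k})$ variables and gap at most $2k-1$;*

*(c) $pn^{1/k}(\varepsilon^{-1}\log n)^{O(1)}$ variables and gap at most $k+\varepsilon$.*

**Proof.** For a real $b\ge2$, Lemma 3 gives a hierarchy of clusters. Level 0 consists of $T$. As long as $b^j\le n$, each cluster of level $j-1$ is divided into $O(b)$ children with at most $n/b^j$ edges. A cluster that is already small enough is left whole.

For a unit $i$, fix an incident edge and let $C_0\supseteq C_1\supseteq\cdots$ be the clusters containing it. Let $S_j(i)$ be the set of centers in $C_{j-1}$ but not in $C_j$. For a center $s$ outside a cluster $C$, let $v(C,s)$ be the boundary vertex at which the path from $s$ enters $C$. Then
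$$y^\pi_{is}\le y^\pi_{v(C_j,s),s}\qquad\text{for }s\in S_j(i).\tag{5}$$
In each case we apply Lemma 2, specifying a variable by its value at $\pi$.

(a) Use $b=2$ and levels up to $k$, and put $m=\lceil n/2^k\rceil$. At most $2^j$ clusters of level $j-1$ are actually divided. Split the centers of each of them into at most $2^{k-j+1}$ groups of size at most $m$. For each group $J$ and each boundary vertex $v$ of a child, introduce the variable $\sum_{s\in J}y^\pi_{vs}$. This gives $O(2^k)$ variables per level.

For $s\in S_j(i)$, let $f_{is}$ be the variable of $v(C_j,s)$ and the group of $s$. For $s$ in $C_k$, let $f_{is}=1$. These are overestimates by (5). At each level, at most two of the variables used for $i$ equal 1 and the others vanish. Each variable is used for at most $m$ centers. Hence $\sum_sf_{is}(x^\pi)\le(2k+1)m$.

(b) Use $b=n^{1/k}$ and levels up to $k-1$. For each cluster $C$ of positive level and each center $s$ in its parent but not in $C$, introduce the variable $y^\pi_{v(C,s),s}$. This gives $O(bp)$ variables per level. For $s\in S_j(i)$, let $f_{is}$ be the variable of the pair $(C_j,s)$.

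For $s$ in $C_{k-1}$, let $f_{is}$ be a new variable equal to $y^\pi_{is}$. Clusters of that level have at most $b+1$ vertices, so there are $O(bp)$ such variables. Each of the $k-1$ sets $S_j(i)$ contributes at most 2 to $\sum_sf_{is}(x^\pi)$, and the centers of $C_{k-1}$ contribute at most 1.

(c) We refine (b), using Lemma 4 with $\eta=\varepsilon/(2k)$. Call the path between the boundary vertices of $C$ its *spine*; it may be a single vertex. For a pair $(C,s)$ as in (b), number the spine vertices $1,2,\dots$ starting from $v(C,s)$. Those served by $s$ form an initial segment, say of length $\ell$. Replace the variable of $(C,s)$ by a block of variables $x_{C,s}$ with value $\varphi(\ell)$.

Let $u$ be the spine vertex of $C_j$ nearest to $i$. For $s\in S_j(i)$, put $f_{is}(x)=x_{C_j,s}\cdot\psi(a)$, where $a$ is the number of $u$. Since $u\in P_{is}$ and $\varphi(0)=0$,
$$y^\pi_{is}\le y^\pi_{us}\le f_{is}(x^\pi)\le y^\pi_{us}+\eta\,y^\pi_{v(C_j,s),s}.$$
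The vertex $u$ does not depend on $s$, so $S_j(i)$ now contributes at most $1+2\eta$. The total is at most $k+\varepsilon$. ∎

## 4. A MATCHING LOWER BOUND

The idea is to draw random requests of the form "$s$ serves a small fraction of $i$". With good probability, one mixture of partitions meets $4d$ of them at once. In dimension $d$, this forces some point of the relaxation to meet a constant fraction of all possible requests.

The second step is a form of the sampling lemma for convex programs [5, 6, 9].

**Lemma 5.** *Let a probability distribution be given on a finite family of convex subsets of $\mathbb R^d$. Suppose that $N$ independent draws have a common point with probability $\rho$. Then some point belongs to sets of total probability at least $\rho(1-d/N)$.*

**Proof.** Choose a common point of each intersecting subfamily, and replace each set by the convex hull of the chosen points it contains. We may thus assume that the sets are compact.

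Suppose the $N$ drawn sets intersect, and let $x^*$ be their common point of least norm. Then $x^*$ is also the common point of least norm of at most $d$ of them. For $x^*=0$, take none. Otherwise, apply Helly's theorem to the drawn sets and the open ball of radius $\|x^*\|$ about the origin.

Hence at least $N-d$ of the draws can each be omitted without changing $x^*$. By symmetry, with probability at least $\rho(1-d/N)$, the first $N-1$ sets intersect and their common point of least norm lies in the last set. The last draw is independent of the others, and the claim follows. ∎

For integers $b\ge4$ and $k,M\ge1$, let $T(b,k,M)$ be the following tree. The units form a complete $b$-ary tree, with heights $0,\dots,k$ counted from the bottom. Each unit of height 0 has $M$ centers attached to it. There are $p=Mb^k$ centers and fewer than $2b^k$ units. We regard a vertex as a descendant of itself.

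**Proposition 1.** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$ and $b^k\le\sqrt d$, then every termwise relaxation of $T(b,k,M)$ with $d$ variables has gap at least $(k+1)/(8\Lambda)$, where*
$$\lambda=\frac{4d}{(k+1)p},\qquad\Lambda=\min\{1,4\lambda\}+\frac{4\lambda}{b}.$$

**Proof.** We may replace $X$ by $\operatorname{conv}\{x^\pi\}$, on which all $g_{is}$ are nonnegative. Put $\theta_h=1/(Mb^h)$.

A random *request* $(h,i,s)$ is drawn as follows. Choose $h\in\{0,\dots,k\}$ and a unit $i$ of height 0, uniformly and independently. Then choose $s$ uniformly among the centers descending from the ancestor of $i$ at height $h$. This request has probability
$$\frac{\theta_h}{(k+1)b^k}.\tag{6}$$
Associate with it the convex set $Z_{his}=\{x\in X:g_{is}(x)\ge\theta_h/\Lambda\}$.

*Claim.* The sets of $4d$ independent requests intersect with probability at least $1/2$.

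Let $Y_{us}$ be the largest $\theta_h$ over the drawn requests $(h,i,s)$ with $u\in P_{is}$, or 0 if there is none. The vector $Y$ is ordered. Fix a unit $u$ of height $t$, and define two sums of $\theta_h$ over the draws:

- $A_u$ is taken over the draws with $h>t$ and $i$ a descendant of $u$;
- $B_u$ is taken over the draws with $h\ge t$ and $s$ a descendant of $u$.

A request with $u\in P_{is}$ has $h\ge t$. If its center is not a descendant of $u$, then its unit is, and $h>t$. So the centers that do not descend from $u$ contribute at most $A_u$ to $\sum_sY_{us}$. The others contribute at most $B_u$, and also at most $Mb^t\theta_t=1$. Thus
$$\sum_sY_{us}\le A_u+\min\{1,B_u\}.$$

Given $h$, each of $i$ and $s$ descends from $u$ with probability $b^{t-k}$. Therefore
$$\mathbb EA_u=\lambda\sum_{h>t}b^{t-h}\le\frac{2\lambda}b,\qquad\mathbb EB_u=\lambda\sum_{h\ge t}b^{t-h}\le2\lambda.$$
By the Chernoff bound, a sum of independent variables in $[0,w]$ with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/(3w)}$. We apply it to $A_u$ with $w=1/(Mb)$ and to $B_u$ with $w=1/M$. The load of $Y$ then exceeds $\Lambda$ with probability at most $4b^ke^{-2\lambda M/3}$. Since $b^k\le\sqrt d$ and $\lambda M\ge4\sqrt d/(1+\log d)$, this is at most $1/2$ for large $d$.

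When the load is at most $\Lambda$, Lemma 1 gives a convex combination $\sum\mu_\pi y^\pi\ge Y/\Lambda$. By (1) and concavity, $\sum\mu_\pi x^\pi$ lies in all the drawn sets. This proves the claim.

By Lemma 5, some $x\in X$ lies in sets $Z_{his}$ of total probability at least $3/8$. Call a request *proper* if the lowest common ancestor of $i$ and $s$ has height exactly $h$. Improper requests have total probability at most $1/b\le1/4$, and no pair $(i,s)$ occurs in two proper requests. By (6),
$$\sum_{i\text{ of height }0}\ \sum_sg_{is}(x)\ge\frac{(k+1)b^k}{8\Lambda}.$$
Some unit $i$ therefore has $\sum_sg_{is}(x)\ge(k+1)/(8\Lambda)$. Give this unit benefit 1 from every center, and set all other benefits to 0. Then $\mathrm{OPT}(c)=1$, and the bound follows. ∎

**Theorem 4.** *Formula (3) holds for all $n\ge3$ and $d\ge2$, with absolute implied constants.*

**Proof.** Since $1\le\Gamma(n,d)\le n$, we may assume that $n$ is large. In both lower bounds below we take $M=\lfloor n/(3b^k)\rfloor\ge1$. Then $T(b,k,M)$ has at most $n$ vertices, and $p\ge n/6$.

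*Case $d\le n\log n$.* Since $\Gamma$ is at most $n$ and nonincreasing in $d$, we may also assume that $d$ is large.

For the upper bound, use Theorem 3(a) with $k=\lfloor\log(d/(A\log d))\rfloor$, where $A$ is a large constant. Then $1\le k\le\log n$, at most $d$ variables are used, and the gap is $O(n\log^2d/d)$.

For the lower bound, use Proposition 1 with $b=4$ and $k=\lfloor\log_4\sqrt d\rfloor$. As $\Lambda\le5\lambda$, the gap is at least
$$\frac{(k+1)^2p}{160\,d}=\Omega\Big(\frac{n\log^2d}d\Big).$$

*Case $d=\kappa n\log n$ with $\kappa\ge1$.* If $\kappa$ is below a large constant, the first case gives the upper bound $O(\log n)$. Otherwise use Theorem 3(b) with $k=\lceil2\log n/\log\kappa\rceil\le\log n$. The number of variables is $O(\sqrt\kappa\,n\log n)$, hence at most $d$, and the gap is less than $2k$.

For the lower bound, put $b=\lceil2\kappa\rceil^2$, so that $\log b=\Theta(\log2\kappa)$. If $b>\sqrt n$, the bound $\Gamma\ge1$ suffices. Otherwise use Proposition 1 with $k=\lfloor\log_b\sqrt n\rfloor$. Then $k+1\ge\log n/(2\log b)$, whence $\lambda\le48\kappa\log b=O(b)$ and $\Lambda=O(1)$. The gap is $\Omega(k+1)$, as required. ∎

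## 5. FURTHER LOWER BOUNDS

The preceding proof finds a unit that is counted many times over. One might try to prevent this by replacing the terms of unit $i$ with the single concave function
$$\max\Big\{\sum_sc_{is}y_s:\ 0\le y_s\le g_{is}(x),\ \sum_sy_s\le1\Big\}.$$
We now allow every modification of this kind.

A *unitwise relaxation* has a convex set $X\subseteq\mathbb R^d$ and points $x^\pi\in X$, both independent of $c$. For each $c\ge0$ it has concave functions $G_i$, $i\in U$, which may depend on $c$ in any way, such that
$$G_i(x^\pi)\ge c_i(\pi):=\sum_sc_{is}y^\pi_{is}\qquad\text{for all }i,\pi.$$
Its gap is defined as in (2), with objective $\sum_iG_i$. Every termwise relaxation is unitwise, with $G_i=\sum_sc_{is}g_{is}$.

**Proposition 2.** *Let $k\ge1$ and $b\ge2$ be integers, and let $0<\gamma\le1/2$. There is a tree with at most $10k^3b^k/\gamma^3$ vertices on which every unitwise relaxation with $d+1\le\gamma^3b^{k+1}/k$ has gap at least*
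$$(k+1)\frac{1-\gamma}{1+2\gamma}.$$

**Proof.** Put $\delta=\gamma/k$ and $q=\lceil k^2/\gamma^3\rceil$. Start from a complete $b$-ary tree of height $k$, whose vertices we call *nodes*. To each node $v$ of height $h$, attach a set $S_v$ of $b^h$ centers. Replace each node of height 0 by a path of $kq+1$ units, called a *site*. The first unit of the site is adjacent to the parent node, and the last is adjacent to the site's own center. The number of vertices is at most $(kq+k+3)b^k\le10k^3b^k/\gamma^3$.

Consider a unitwise relaxation with $d$ variables and finite gap $\alpha$.

*A random partition.* Choose $\sigma(v)\in S_v$ uniformly for each node $v$. For each nonroot node $w$, let $z_w=1$ with probability $\delta$, and $z_w=0$ otherwise. All these choices are independent.

If no ancestor $w$ of $v$, including $v$ itself, has $z_w=1$, let $\sigma(v)$ serve $v$. Otherwise take the highest such $w$, and let $v$ be served by the center chosen at the parent of $w$. Each site is served as a whole. This defines a centered partition $\pi$.

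We work with random variables on this probability space, under the inner product $\langle F,F'\rangle=\mathbb E[FF']$. Let $V$ be the span of the constant 1 and the coordinates of $x^\pi$, and let $\Pi$ be the orthogonal projection onto $V$. Put $\zeta_w=z_w/\delta-1$, so that $\mathbb E\zeta_w=0$ and $\|\zeta_w\|^2\le1/\delta$.

If the parent $v$ of $w$ has height $h(w)$, define
$$\chi_{ws}=[\sigma(v)=s]\,\zeta_w\qquad(s\in S_v).$$
These variables are pairwise orthogonal, and $\|\chi_{ws}\|^2\le1/(\delta b^{h(w)})$. Bessel's inequality, applied to an orthonormal basis of $V$, gives
$$\sum_{w,s}\delta\,b^{h(w)}\|\Pi\chi_{ws}\|^2\le d+1.\tag{7}$$

*The benefits.* Fix a site $v_0$, with ancestors $v_1,\dots,v_k$, and a coloring of the centers with $q$ colors. Label the first unit of the site by 0. Label its other units by the pairs $(h,\ell)$ with $1\le h\le k$ and $1\le\ell\le q$.

Unit 0 has benefit 1 from the site's own center. Unit $(h,\ell)$ has benefit 1 from the centers of color $\ell$ in $S_{v_h}$. All other benefits vanish.

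We have $\mathrm{OPT}(c)=1$. Indeed, if the site's own center serves unit 0, it serves the whole site. Otherwise just one outside center enters the site, and it benefits at most one unit.

*Affine majorants.* Let $u$ range over the units of the site. Suppose that $\mu$ and the $\nu_u$ are distributions on centered partitions under which the encoding has the same mean $x$. All the $G_i$ are concave and nonnegative on $\operatorname{conv}\{x^\pi\}$, so
$$\sum_u\sum_\pi\nu_u(\pi)c_u(\pi)\le\sum_uG_u(x)\le\alpha.$$
Maximizing the left-hand side is a linear program in $\mu,\nu_u\ge0$, with constraints
$$\sum_\pi\mu(\pi)=1,\qquad\sum_\pi\big(\nu_u(\pi)-\mu(\pi)\big)(x^\pi,1)=0\quad\text{for all }u.$$
Its dual provides affine functions $f_u$ with $f_u(x^\pi)\ge c_u(\pi)$ and $\sum_uf_u(x^\pi)\le\alpha$ for every partition. For our random partition, the variables $F_u=f_u(x^\pi)$ thus lie in $V$, are nonnegative, and satisfy
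$$\sum_uF_u\le\alpha,\qquad\sum_u\|F_u\|^2\le\alpha^2.\tag{8}$$

*Each level contributes almost 1.* Let $I_{h\ell}$ indicate that $\sigma(v_h)$ has color $\ell$. Suppose that $z_{v_{h-1}}=1$ and that $z_{v_j}=0$ for $h\le j<k$. Then $\sigma(v_h)$ serves the site, so $F_{h\ell}\ge I_{h\ell}$. Since $1+\zeta_w=z_w/\delta$, it follows that
$$\sum_\ell\mathbb E\big[F_{h\ell}I_{h\ell}(1+\zeta_{v_{h-1}})\big]\ge(1-\delta)^{k-h}\ge1-\gamma.$$
Likewise, $\mathbb EF_0\ge(1-\delta)^k\ge1-\gamma$. Add these $k+1$ inequalities, and use (8), the fact that $F_{h\ell}\in V$, and the Cauchy–Schwarz inequality. We get
$$(k+1)(1-\gamma)\le\alpha+\sum_{h,\ell}\langle F_{h\ell},I_{h\ell}\zeta_{v_{h-1}}\rangle\le\alpha\big(1+\sqrt W\big),\tag{9}$$
where
$$W=\sum_{h,\ell}\|\Pi(I_{h\ell}\zeta_{v_{h-1}})\|^2.$$

*Choice of the site and the coloring.* The projection $\Pi$ depends on neither of them, and we now choose both uniformly at random. For $w=v_{h-1}$, the variable $I_{h\ell}\zeta_w$ is the sum of the $\chi_{ws}$ over the centers $s\in S_{v_h}$ of color $\ell$. Also, $\sum_s\chi_{ws}=\zeta_w$. Two distinct centers have the same color with probability $1/q$. The average over colorings of the terms of $W$ with this $h$ is therefore
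$$\Big(1-\frac1q\Big)\sum_s\|\Pi\chi_{ws}\|^2+\frac1q\|\Pi\zeta_w\|^2\le\sum_s\|\Pi\chi_{ws}\|^2+\frac1{q\delta}.$$
A nonroot node $w$ is an ancestor of the random site with probability $b^{h(w)-1-k}$. By (7), the average of $W$ is at most
$$\frac{d+1}{\delta b^{k+1}}+\frac k{q\delta}\le2\gamma^2.$$
Some site and coloring thus have $\sqrt W\le2\gamma$, and (9) gives the result. ∎

**Theorem 5.** *Fix an integer $k\ge1$ and $0<\varepsilon<1$, and let $n$ be large.*

*(a) Every tree with at most $n$ vertices has a termwise relaxation with $n^{1+1/k}(\log n)^{O(1)}$ variables and gap at most $k+\varepsilon$.*

*(b) On some tree with at most $n$ vertices, every unitwise relaxation with gap at most $k+1-\varepsilon$ has $\Omega(n^{1+1/k})$ variables.*

*The implied constants depend only on $k$ and $\varepsilon$.*

**Proof.** Part (a) follows from Theorem 3(c). For (b), choose $\gamma$ so small that the bound of Proposition 2 exceeds $k+1-\varepsilon$. Let $b$ be the largest integer with $10k^3b^k/\gamma^3\le n$. On the resulting tree, such a relaxation must have
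$$d+1>\gamma^3b^{k+1}/k=\Omega(n^{1+1/k}).\qquad∎$$

**Corollary 1.** *If $0<\beta<1$ and $1/\beta$ is not an integer, then*
$$\lim_{n\to\infty}\Gamma\big(n,\lfloor n^{1+\beta}\rfloor\big)=\lceil1/\beta\rceil.$$
*The limit is the same if unitwise relaxations are admitted.*

**Proof.** The integer $m=\lceil1/\beta\rceil$ satisfies $1/m<\beta<1/(m-1)$. Apply Theorem 5(a) with $k=m$ and Theorem 5(b) with $k=m-1$, and let $\varepsilon$ tend to 0. ∎

## REFERENCES

[1] N. Alon, T. Lee, A. Shraibman, and S. Vempala, The approximate rank of a matrix and its algorithmic applications, Proc 45th ACM Symp Theory Comput (2013), 675–684.

[2] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup, Maintaining information in fully dynamic trees with top trees, ACM Trans Algorithms 1 (2005), 243–264.

[3] N. Apollonio, I. Lari, J. Puerto, F. Ricca, and B. Simeone, Polynomial algorithms for partitioning a tree into single-center subtrees to minimize flat service costs, Networks 51 (2008), 78–89.

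[4] N. Boland, S.S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, Math Program 162 (2017), 523–535.

[5] G. Calafiore and M.C. Campi, Uncertain convex programs: Randomized solutions and confidence levels, Math Program 102 (2005), 25–46.

[6] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J ACM 42 (1995), 488–499.

[7] Y. Crama, Concave extensions for nonlinear 0-1 maximization problems, Math Program 61 (1993), 53–60.

[8] G.N. Frederickson, Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees, SIAM J Comput 26 (1997), 484–538.

[9] B. Gärtner and E. Welzl, A simple sampling lemma: Analysis and applications in geometric optimization, Discrete Comput Geom 25 (2001), 569–590.

[10] E. Kushilevitz and N. Nisan, Communication complexity, Cambridge University Press, Cambridge, 1997.

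[11] I. Lari, J. Puerto, F. Ricca, and A. Scozzari, Partitioning a graph into connected components with fixed centers and optimizing cost-based objective functions or equipartition criteria, Networks 67 (2016), 69–81.

[12] J. Luedtke, M. Namazifar, and J. Linderoth, Some results on the strength of relaxations of multilinear functions, Math Program 136 (2012), 325–351.

[13] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro, Trading off consistency and dimensionality of convex surrogates for the mode, arXiv:2402.10818, 2024.

[14] H.G. Ramaswamy and S. Agarwal, Convex calibration dimension for multiclass loss matrices, J Mach Learn Res 17(14) (2016), 1–45.

[15] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J Comput Syst Sci 43 (1991), 441–466.
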